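# Sharp bounds on first-order kernel sensitivity indices of polynomial models – Application to input screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity indices built on the maximum mean discrepancy (MMD) and the Hilbert–Schmidt independence criterion (HSIC) admit an ANOVA decomposition, and their first-order terms are commonly used to screen inputs. This is safe only if an input with a large total effect cannot have a negligible first-order index. We determine how far this holds for polynomial models of degree $q\ge2$. The inputs are i.i.d., with all moments and infinite support. The kernels are bounded and characteristic, and the output kernel is continuous and translation invariant, with a bandwidth comparable to the output standard deviation. We prove that an input with total Sobol' index $\tau$ has first-order MMD and HSIC indices at least $c\,\tau^{2q-2}$, where $c$ does not depend on the number $d$ of inputs. Models built from Butterworth filters show that no smaller exponent is valid uniformly in $d$. For a quadratic output kernel we also obtain the exact asymptotic constant. Finally, when $\tau$ is small and $d\ge\tau^{-(4q-3)}$, the number of i.i.d. runs needed to retain every input of total index at least $\tau$, and no inactive input, is of order $\tau^{-(2q-2)}\log d$. Thresholding first-order HSIC estimates achieves this order, and no procedure improves on it.

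## 1 Introduction

The total Sobol' index is the usual criterion for deciding whether an input of a numerical model can be frozen (Sobol', 1993). It is hard to estimate from a given sample when the inputs are numerous, so screening often relies instead on a dependence measure between each single input and the output (Da Veiga, 2015; De Lozzo and Marrel, 2016). Da Veiga (2021) proved that two such measures, based on the MMD and on HSIC, are the first-order terms of genuine ANOVA decompositions. On the Ishigami function he then observed that the HSIC interactions were negligible, and that first-order HSIC indices ordered the inputs like total Sobol' indices. He suggested that HSIC interactions may require very complicated models, and pointed out the interest for screening of estimators that need only one moderate sample.

This raises two questions. How small can the first-order kernel index of an influential input be in a simple model? And when it is small, could a better method, for instance one using the higher-order terms of the decomposition, find that input from the same sample?

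The theory of marginal screening generally assumes a lower bound on the marginal signal (Fan and Lv, 2008; Li et al., 2012). The minimax theory of MMD and HSIC estimation (Cribeiro-Ramallo et al., 2026) concerns the estimation error, and not the size of the quantity estimated. For polynomial models there is a classical qualitative argument: if $Y$ has degree $k\ge1$ in $X_l$, then $\mathbb E(Y^2|X_l)$ has degree $2k$, so $Y$ and $X_l$ are dependent. It is related to the unlinking problem of Kagan et al. (1973), on which see Malicet et al. (2015), and Andoni et al. (2014) use it to learn sparse polynomials. However, it only sees the leading coefficient, which may be arbitrarily smaller than the total effect.

The closest quantitative result we know is Proposition 1 of Fan et al. (2016). For standard Gaussian inputs and a model made of linear terms and pairwise products, it shows that $\mathrm{Cov}(X_l^2,Y^2)$ is twice the unnormalized total effect of $X_l$. For Gaussian polynomials of higher degree and low rank, Chen and Meka (2020) find one relevant direction at a time by thresholding the output, with constants obtained by compactness.

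In this paper we answer both questions for polynomials of any degree, without sparsity or low-rank assumptions, under the conditions on inputs and kernels given in Section 2. Let $p\ge1$ bound the power with which an input enters an interaction term. A total Sobol' index $\tau$ forces first-order kernel indices of order at least $\tau^{2p}$, uniformly in the dimension, and this exponent is optimal. Thus no input is completely hidden, but polynomials of degree five can already hide one very well. When $\tau$ is small and $d\ge\tau^{-(4p+1)}$, this weakness is shared by every method based on an i.i.d. sample, and first-order HSIC screening is minimax optimal up to a constant.

Section 2 recalls the indices and sets the assumptions. Section 3 compares first-order indices with total effects, and Section 4 treats screening. Section 5 gives explicit examples. All proofs are in Appendix A.

## 2 Kernel-based sensitivity analysis

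Let $Y=\eta(\mathbf X)$, with $\mathbf X=(X_1,\dots,X_d)$, be a real output with $0<\mathrm{Var}\,Y<\infty$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Assumption 1.** The inputs are independent with common law $\mu$. This law has mean $0$, variance $1$, finite moments $\mu_k$ of all orders, and infinite support.

Standardized uniform and Gaussian laws qualify. We denote by $\pi_k$ the orthonormal polynomials of $\mu$ and by $\ell_k>0$ their leading coefficients.

### 2.1 ANOVA decompositions

Let $Y=\sum_B\eta_B(\mathbf X_B)$ be the Hoeffding decomposition, indexed by the subsets of $\{1,\dots,d\}$. The total Sobol' index of a subset $A$ is
$$S_A^T=\frac{\sum_{B\cap A\ne\emptyset}\mathbb E\eta_B^2}{\mathrm{Var}\,Y}=\frac{\mathbb E\,\mathrm{Var}(Y|\mathbf X_{-A})}{\mathrm{Var}\,Y}.$$
The input $X_l$ is *inactive* if $S_l^T=0$.

**Assumption 2.** The output kernel is
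$$k_{\mathcal Y}(y,y')=\int e^{it(y-y')/\sigma}\,\Lambda(dt),\qquad \tfrac12\le\frac{\sigma^2}{\mathrm{Var}\,Y}\le2,$$
where $\Lambda$ is a symmetric probability measure with support $\mathbb R$. The input kernel $k_0$ is continuous and characteristic on the support of $\mu$, with $k_0(x,x)\le1$ and $\int k_0(x,x')\mu(dx')=0$ for all $x$.

A kernel is characteristic if its mean embedding is injective on probability measures. The condition on $\Lambda$ says exactly that $k_{\mathcal Y}$ is characteristic (Sriperumbudur et al., 2010), and it covers Gaussian, Laplace and Matérn kernels. For $k_0$ one may take the Sobolev kernel of order one when $\mu$ is uniform, or half the $\mu$-centered Gaussian kernel for any $\mu$. We write $\mathcal F_0$ for the RKHS of $k_0$.

With $(\mathbf X',Y')$ an independent copy of $(\mathbf X,Y)$, let
$$\mathrm{HSIC}(\mathbf X_A,Y)=\mathbb E\Big[\Big(\prod_{l\in A}\big(1+k_0(X_l,X_l')\big)-1\Big)k_{\mathcal Y}(Y,Y')\Big].$$
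The terms of the decompositions of Da Veiga (2021) are
$$\mathrm{MMD}_B^2=\sum_{A\subseteq B}(-1)^{|B|-|A|}\,\mathbb E\,\mathrm{MMD}^2(\mathrm P_Y,\mathrm P_{Y|\mathbf X_A}),\qquad \mathrm{HSIC}_B=\sum_{A\subseteq B}(-1)^{|B|-|A|}\,\mathrm{HSIC}(\mathbf X_A,Y).$$
They sum to $\mathrm{MMD}^2_{\rm tot}=1-\mathbb Ek_{\mathcal Y}(Y,Y')$ and to $\mathrm{HSIC}(\mathbf X,Y)$, respectively. Dividing by these sums gives the indices $S_B^{\rm MMD}$ and $S_B^{\rm HSIC}$, which are called first-order when $B=\{l\}$. The total indices $S_A^{T,\rm MMD}$ and $S_A^{T,\rm HSIC}$ are their sums over the sets $B$ that meet $A$.

### 2.2 Polynomial models

**Definition 1 (Polynomial classes).** For $1\le p<q$, let $\mathcal M_d(p,q)$ be the set of nonconstant polynomials in $d$ variables, of total degree at most $q$, in which every monomial involving several variables has degree at most $p$ in each of them.

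In particular, $\mathcal M_d(q-1,q)$ contains all nonconstant polynomials of degree at most $q$. Our first theorem only needs a polynomial dependence on the input under study.

**Assumption 3.** For some $1\le p\le q$ we have $Y=\sum_{j=0}^qa_jX_l^j$, where the $a_j$ are square integrable functions of $\mathbf X_{-l}$ and are constant for $j>p$. Moreover, for some $K$ and all $j$,
$$\|a_j-\mathbb Ea_j\|_{2q+3}\le K\|a_j-\mathbb Ea_j\|_2 .$$

By Lemma 3 below, every model in $\mathcal M_d(p,q)$ satisfies Assumption 3 for every $l$, with $K$ depending only on $q$ and $\mu$.

Unless stated otherwise, $c,C,\tau_0,d_0$ denote positive constants that depend only on $q,\mu,\Lambda,k_0$, and on $K$ when Assumption 3 is used. They may change from line to line, and never depend on $d$.

## 3 First-order indices and total effects

### 3.1 A dimension-free lower bound

The first-order Sobol' index says nothing about the total effect, as $Y=X_1X_2$ shows. Kernel indices behave differently.

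**Theorem 1 (Lower bound on first-order indices).** *Under Assumptions 1, 2 and 3,*
$$\min\big(S_l^{\rm MMD},S_l^{\rm HSIC}\big)\ \ge\ \mathrm{HSIC}(X_l,Y)\ \ge\ c\,(S_l^T)^{2p}.$$
*In particular, the bound holds with exponent $2q-2$ for every nonconstant polynomial of degree at most $q$, where $q\ge2$.*

The proof, in Appendix A.2, finds a coefficient of $\mathbb E(Y|X_l)$ or $\mathbb E(Y^2|X_l)$ that cannot be cancelled, and recovers it from low frequencies of the conditional characteristic function. The next proposition shows that the choice of total index is immaterial for smooth kernels.

**Proposition 1 (Equivalence of total indices).** *Under Assumptions 1 and 2, let $\eta$ be a nonconstant polynomial of degree at most $q$.*

*(a) We have $c\le\mathrm{HSIC}(\mathbf X,Y)\le\mathrm{MMD}^2_{\rm tot}\le1$.*

*(b) If $\int t^2\Lambda(dt)<\infty$, then for every $A$ both $S_A^{T,\rm MMD}$ and $S_A^{T,\rm HSIC}$ lie between $cS_A^T$ and $CS_A^T$.*

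With a Gaussian output kernel, for example, every $\eta\in\mathcal M_d(p,q)$ therefore satisfies $S_l^{\rm HSIC}\ge c(S_l^{T,\rm HSIC})^{2p}$, and likewise for the MMD. One term of the decomposition controls the sum of all $2^{d-1}$ terms containing $l$.

### 3.2 Butterworth models

To make an input hard to see, we let it rotate two Gaussian variables. A polynomial cannot perform an exact rotation, but the maximally flat filter of Butterworth (1930) comes very close. Let
$$H(u)=\prod_{j=1}^p\Big(1-\frac u{\omega_j}\Big)=\sum_{j=0}^ph_ju^j,\qquad\omega_j=e^{i\pi(2j-1)/(2p)}.$$
The $\omega_j$ are the roots of $1+u^{2p}$ in the upper half-plane. Writing $s_p=\sin(\pi/2p)$, we have for real $u$
$$|H(u)|^2=1+u^{2p},\qquad h_1=-\sum_j\bar\omega_j=\frac i{s_p},\qquad|h_j|\le\binom pj.\tag{1}$$

**Definition 2 (Butterworth model).** For $\varepsilon>0$, write $H(\varepsilon x)=\alpha(x)+i\beta(x)$ with real polynomials $\alpha,\beta$. For $d=2m+1$, set
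$$Y=\alpha(X_1)\,\frac{X_2+\dots+X_{m+1}}{\sqrt m}+\beta(X_1)\,\frac{X_{m+2}+\dots+X_{2m+1}}{\sqrt m}.$$

This model belongs to $\mathcal M_d(p,p+1)$. Changing $X_1$ moves the output by an amount of order $\varepsilon$, but changes its conditional variance only by an amount of order $\varepsilon^{2p}$.

**Theorem 2 (Optimality of the exponent).** *Let $1\le p<q$, and let Assumptions 1 and 2 hold with $\sigma^2=\mathrm{Var}\,Y$. For every $0<\tau\le\tau_0$ there are a dimension $d$ and a Butterworth model in $\mathcal M_d(p,q)$ such that*
$$S_1^T=\tau,\qquad\max\big(S_1^{\rm MMD},S_1^{\rm HSIC}\big)\le C\tau^{2p}.$$
*If $\mu$ is Gaussian, one can take $d=3$, and the mutual information between $X_1$ and $Y$ is also at most $C\tau^{2p}$.*

The last assertion shows that the loss is not caused by a poor choice of kernel.

### 3.3 Exact constant and large degrees

For the kernel $k_{\mathcal Y}(y,y')=y^2y'^2$, the unnormalized first-order MMD index is $\mathrm{Var}\,\mathbb E(Y^2|X_l)$. In this case the moment condition of Assumption 3 can be dropped and the best constant can be computed. Define
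$$\delta_p(\tau)=\inf\ \mathrm{Var}\,\mathbb E(Y^2|X_l),$$
where the infimum runs over all dimensions and all models $Y=\sum_{j=0}^pa_j(\mathbf X_{-l})X_l^j$ with $\mathbb EY=0$, $\mathbb EY^2=1$ and $S_l^T\ge\tau$.

**Theorem 3 (Quadratic kernel).** *Let Assumption 1 hold.*

*(a) For every $p\ge1$,*
$$\lim_{\tau\to0}\frac{\delta_p(\tau)}{\tau^{2p}}=\frac{\sin^{4p}(\pi/2p)}{\ell_{2p}^2}.$$

*(b) If $\mu$ is uniform and $0<\tau<1$, there is $c_\tau>0$ such that, for all large $p$,*
$$\Big(\frac{c_\tau}p\Big)^{4p}\le\delta_p(\tau)\le\Big(\frac{\pi^2}{2p}\Big)^{4p}.$$

For Gaussian inputs the limit in (a) is $(2p)!\,\sin^{4p}(\pi/2p)$. Part (b) says how complicated a model must be to hide a uniform input of fixed total effect from this kernel. As $\delta\to0$, the least degree that brings the index below $\delta$ is asymptotic to $\log(1/\delta)/(4\log\log(1/\delta))$.

The exponent $2p$ also governs a nonparametric class.

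**Proposition 2 (Higher-order convex models).** *Let Assumption 1 hold with $\mu$ uniform, and let $p\ge1$. Suppose that $|\eta|\le1$, and that $\eta$ is of class $C^{p+1}$ in $x_l$ with $\partial_l^{p+1}\eta\ge0$ everywhere. Then*
$$\mathrm{Var}\,\mathbb E(Y|X_l)+\mathrm{Var}\,\mathbb E(Y^2|X_l)\ge c_p\big(\mathbb E\,\mathrm{Var}(Y|\mathbf X_{-l})\big)^{2p},$$
*where $c_p>0$ depends only on $p$. The exponent cannot be decreased.*

The left-hand side is the unnormalized first-order MMD index for the kernel $yy'+y^2y'^2$. Screening of convex models through additive approximations was studied by Xu et al. (2016).

## 4 Screening from a given sample

A *screening procedure* maps i.i.d. runs $(\mathbf x^{(i)},y^{(i)})$ to a set $\hat A$ of inputs. It may be randomized, may know $\mu,p,q,\tau$, and has no computational limit. It *succeeds* if
$$\{l:S_l^T\ge\tau\}\subseteq\hat A\subseteq\{l:S_l^T>0\}.$$
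Let $n^*(d,\tau)$ be the least number of runs for which some procedure succeeds with probability at least $3/4$ for every $\eta\in\mathcal M_d(p,q)$.

We consider the following *HSIC rule* with $2n$ runs. One half of the sample sets $\sigma^2$ equal to the empirical variance of the output (if this is zero, return $\hat A=\emptyset$). On the other half, compute the V-statistics of Da Veiga (2021),
$$\mathrm{HSIC}_b(X_l,Y)=\frac1{n^2}\sum_{i,j=1}^nk_0(x_l^{(i)},x_l^{(j)})\,k_{\mathcal Y}(y^{(i)},y^{(j)}),$$
and select the inputs for which $\mathrm{HSIC}_b(X_l,Y)>\Delta^2$, where $\Delta=(1+\sqrt{2\log(8d)})/\sqrt n$. This rule does not use $p$, $q$ or $\tau$.

**Theorem 4 (Minimax cost of screening).** *Let $1\le p<q$, let Assumption 1 hold, and take $\Lambda$ and $k_0$ as in Assumption 2.*

*(a) If $d\ge2$, $0<\tau\le1$ and $n\ge C\tau^{-2p}\log d$, the HSIC rule succeeds with probability at least $3/4$ for every $\eta\in\mathcal M_d(p,q)$.*

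*(b) If $\tau\le\tau_0$ and $d\ge d_0$, then*
$$n^*(d,\tau)\ge c\min\big(\tau^{-2p}\log d,\ \sqrt d\,\big).$$
*This remains true if $\hat A$ is allowed to contain up to $\sqrt d$ inactive inputs.*

*Consequently, for $\tau\le\tau_0$ and $d\ge\tau^{-(4p+1)}$,*
$$c\,\tau^{-2p}\log d\le n^*(d,\tau)\le C\tau^{-2p}\log d.$$

In this regime the costs for quadratic, cubic and quartic models are of order $\tau^{-2}\log d$, $\tau^{-4}\log d$ and $\tau^{-6}\log d$. The lower bound holds although the runs are noiseless. It applies to any use of total HSIC indices, Shapley effects, nearest neighbors or surrogate models.

Some condition on $d$ is necessary: when $\mu$ has a density, $\binom{d+q}q$ runs almost surely determine $\eta$.

## 5 Examples

### 5.1 A nearly invisible input

Let $X_1$ be uniform on $(-1/2,1/2)$, let $X_2,X_3$ be standard Gaussian, all independent, and put $b=2+\sqrt2$. The Butterworth polynomial of order four gives the model
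$$Y=(1-bX_1^2+X_1^4)\,X_2+\sqrt{2b}\,(X_1-X_1^3)\,X_3 .$$
Given $X_1$, the output has law $\mathcal N(0,1+X_1^8)$, and
$$S_1^T=1-\frac{(1-b/12+1/80)^2}{1+1/2304}\approx0.47.$$
By (7) below, the Kullback–Leibler divergence from the law of $(X_1,Y)$ to $\mathrm P_{X_1}\otimes\mathcal N(0,1)$ is at most $\mathbb EX_1^{16}/4=2^{-16}/68$. By Pinsker's inequality, every independence test of level $5\%$ based on $10^5$ copies of $(X_1,Y)$ has power below $16\%$. Yet the model has degree five, and $X_1$ takes part in nearly half of its variance.

### 5.2 Completely invisible inputs

In each of the following models the inputs are independent and $X_1$ affects the output, but $Y$ is independent of $X_1$.

- *Without a degree bound:* $Y=X_2\cos X_1+X_3\sin X_1$, with standard Gaussian inputs.
- *Without infinite support:* $Y=X_1X_2$, with inputs uniform on $\{-1,1\}$.
- *Without moments:* $Y=X_1X_2+(1-X_1)X_3$, with $X_1$ uniform on $(0,1)$ and $X_2,X_3$ standard Cauchy.

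## 6 Conclusion

Under Assumptions 1 and 2, the first-order kernel indices of a polynomial model control its total effects in every dimension, with the optimal exponent $2p$. This supports their use for screening, and shows that the required sample can grow quickly with the degree. In sufficiently high dimension no other use of an i.i.d. sample has a better worst-case order.

Several questions remain open. We have not determined $n^*(d,\tau)$ in moderate dimension, where interaction indices may help. For non-Gaussian inputs, Theorem 2 lets $d$ grow as $\tau$ decreases, and the exponent in a fixed dimension could be smaller. The dependence on $q$ of the constant in Theorem 1 has not been optimized.

## A Proofs

In A.1–A.3 we shift and rescale the output so that $\mathbb EY=0$ and $\sigma=1$. Then $1/2\le\mathbb EY^2\le2$.

### A.1 Preliminary lemmas

**Lemma 1.** *For $B\neq\emptyset$ we have $0\le\mathrm{HSIC}_B\le\mathrm{MMD}_B^2$, and $\mathrm{HSIC}(\mathbf X,Y)\le\mathrm{MMD}^2_{\rm tot}\le1$. If $\mathcal B$ is a family of nonempty sets and $f=\sum_{B\in\mathcal B}f_B(\mathbf X_B)$ with $f_B\in\mathcal F_0^{\otimes B}$, then, with RKHS norms on the right,*
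$$\mathbb Ef^2\le\sum_{B\in\mathcal B}\|f_B\|^2,\qquad\int\big|\mathbb Efe^{itY}\big|^2\Lambda(dt)\le\sum_{B\in\mathcal B}\|f_B\|^2\sum_{B\in\mathcal B}\mathrm{HSIC}_B.\tag{2}$$

*Proof.* Let $(e^{itY})_B$ be the Hoeffding components of $e^{itY}$, and let $\Phi_B=\bigotimes_{l\in B}k_0(X_l,\cdot)$. By Fubini's theorem, $\mathbb E\,\mathrm{MMD}^2(\mathrm P_Y,\mathrm P_{Y|\mathbf X_A})=\int\mathrm{Var}\,\mathbb E(e^{itY}|\mathbf X_A)\Lambda(dt)$. Expanding the product in the definition of HSIC and applying Möbius inversion gives
$$\mathrm{MMD}_B^2=\int\mathbb E\big|(e^{itY})_B\big|^2\Lambda(dt),\qquad\mathrm{HSIC}_B=\int\big\|\mathbb E\,e^{itY}\Phi_B\big\|^2\Lambda(dt).\tag{3}$$
The vector $\Phi_B$ has norm at most one and is centered in each variable of $B$. Hence $\mathbb Ee^{itY}\Phi_B=\mathbb E(e^{itY})_B\Phi_B$, which yields $\mathrm{HSIC}_B\le\mathrm{MMD}_B^2$. Summing over $B$, the next claim follows from $\mathrm{MMD}^2_{\rm tot}=\int\mathrm{Var}(e^{itY})\Lambda(dt)\le1$.

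Finally, the variables $f_B(\mathbf X_B)=\langle f_B,\Phi_B\rangle$ are mutually orthogonal and bounded by $\|f_B\|$. This gives the first part of (2). The second follows from (3) and the Cauchy–Schwarz inequality. ∎

Let $V\subset L^2(\mu)$ be the space of centered polynomials of degree at most $2q$.

**Lemma 2.** *There is a linear map $J:V\to\mathcal F_0$ such that $\int(JP)\,Q\,d\mu=\int PQ\,d\mu$ for all $P\in V$ and all polynomials $Q$ of degree at most $2q$. In particular, there are $f_1,\dots,f_{2q}\in\mathcal F_0$ with*
$$\int f_k(x)\,x^j\,\mu(dx)=\mathbb 1_{j=k},\qquad0\le j\le2q.\tag{4}$$

*Proof.* Suppose $P\in V$ is orthogonal in $L^2(\mu)$ to $\mathcal F_0$. Then the finite signed measure $P\,d\mu$ has mass zero and a zero embedding. Since $k_0$ is characteristic, this measure vanishes, and $P=0$.

The orthogonal projection from $\mathcal F_0$ to $V$ is therefore onto, and we take for $J$ a linear right inverse. The identity also holds for constant $Q$, because the elements of $\mathcal F_0$ are centered. For (4), apply $J$ to the elements of index $k\ge1$ of the basis dual to $1,x,\dots,x^{2q}$. ∎

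The next lemma is standard, and we include its short proof.

**Lemma 3.** *For $r\ge2$, every polynomial $P$ in $\mathbf X$ of degree at most $q$ satisfies $\|P\|_r\le C(q,r,\mu)\|P\|_2$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. The martingale differences of $P$ have the form
$$D_i=\sum_{j=1}^q\pi_j(X_i)P_{ij}(X_1,\dots,X_{i-1}),\qquad\deg P_{ij}\le q-1,$$
and $\mathrm{Var}\,P=\sum_{i,j}\|P_{ij}\|_2^2$. The inequalities of Burkholder (1973) and Minkowski give $\|P-\mathbb EP\|_r^2\le C_r\sum_i\|D_i\|_r^2$. By independence and the induction hypothesis, this is at most $C\sum_{i,j}\|P_{ij}\|_r^2\le C\,\mathrm{Var}\,P$. ∎

### A.2 Proof of Theorem 1

Put $w_j=\min(j,2p)$. This sequence is nondecreasing and subadditive.

**Lemma 4.** *Let $\gamma(x)=\sum_{j=0}^qa_jx^j$ have random coefficients with $\|a_j\|_2\le L$, where $L\ge1$, and let $a_j$ be deterministic for $j>p$. Set*
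$$\rho=\max_{1\le j\le q}\|a_j\|_2^{1/w_j}\le L.$$
*There are $s\in\{1,2\}$ and $1\le k\le2q$ such that the coefficient of $x^k$ in $\mathbb E[\gamma(x)^s]$ has modulus at least $c(q,L)\rho^{w_k}$. If $p=q$, one can take $s=2$.*

*Proof.* We may assume $\rho>0$. Let $b_j=\|a_j\|_2/\rho^{w_j}$, with $a_j=0$ for $j>q$. Then $b_0\le L$ and $\max_{j\ge1}b_j=1$. Define the decreasing sequence
$$\theta_1=1,\qquad\theta_{j+1}=\frac{\theta_j^2}{4qL},$$
and let $j\ge1$ be the largest index with $b_j\ge\theta_j$. Then $b_i\le\theta_{j+1}$ for all $i>j$.

If $j>p$, the coefficient of $x^j$ in $\mathbb E\gamma(x)$ is $a_j$, whose modulus is at least $\theta_q\rho^{w_j}$.

If $j\le p$, then $w_i=i$ for all $i\le2j$, and the coefficient of $x^{2j}$ in $\mathbb E[\gamma(x)^2]$ is
$$\mathbb Ea_j^2+2\sum_{i=1}^j\mathbb E\,a_{j-i}a_{j+i}\ \ge\ \rho^{2j}\big(\theta_j^2-2qL\theta_{j+1}\big)\ \ge\ \tfrac12\theta_q^2\rho^{2j}.\qquad∎$$

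We now prove the theorem. Its first inequality follows from Lemma 1. For the second, write $X=X_l$ and $Y=\gamma(X)$, where the random polynomial $\gamma$ is independent of $X$.

The Gram matrix of $1,X,\dots,X^q$ is positive definite, so $\sum_j\|a_j\|_2^2\le C\,\mathbb EY^2\le C$. With $\rho$ as in Lemma 4, we therefore have
$$\rho\le C,\qquad S_l^T\le2\|Y-a_0\|_2^2\le C\rho^2.$$
Take $s,k$ from Lemma 4 and $f_k$ from (4). Since $\mathbb E[\gamma(x)^s]$ has degree at most $2q$,
$$\big|\mathbb Ef_k(X)Y^s\big|\ge c\rho^{w_k}.\tag{5}$$

We next replace $Y^s$ by a trigonometric function, with an error that is small relative to (5). For $0<|t|\le1$, let
$$R_1(y)=\frac{\sin ty}t-y,\qquad R_2(y)=\frac{2(1-\cos ty)}{t^2}-y^2.$$
We have $|R_1|\le t^2|y|^3/6$, $|R_1'|\le t^2y^2/2$, $|R_1''|\le t^2|y|$, and $|R_1^{(i)}|\le t^2$ for $i\ge3$. Since $R_2'=2R_1$, it follows that
$$|R_s^{(i)}(y)|\le2t^2(1+|y|)^3\qquad\text{for all }i\ge1.$$

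Let $r=2q+3$. Assumption 3 gives $\|a_j\|_r\le(K+1)\|a_j\|_2$. As $w$ is nondecreasing and $\rho\le C$,
$$\|\gamma^{(j)}(x)\|_r\le C\rho^{w_j}(1+|x|)^q\qquad\text{for all }j\ge0.$$
By the chain rule, $(R_s\circ\gamma)^{(k)}$ is a sum of at most $C$ terms of the form $R_s^{(i)}(\gamma)\,\gamma^{(k_1)}\cdots\gamma^{(k_i)}$, with $k_1,\dots,k_i\ge1$ and $k_1+\dots+k_i=k$. In each term, $w_{k_1}+\dots+w_{k_i}\ge w_k$ and $i+3\le r$. Hölder's inequality thus gives
$$\mathbb E\big|(R_s\circ\gamma)^{(k)}(x)\big|\le Ct^2\rho^{w_k}(1+|x|)^{qr}.$$

Expand $R_s(\gamma(X))$ at $X=0$ to order $k-1$, with integral remainder. The Taylor coefficients are integrable and independent of $X$, so by (4) the polynomial part is orthogonal to $f_k(X)$. The remainder gives
$$\big|\mathbb Ef_k(X)R_s(Y)\big|\le Ct^2\rho^{w_k}\,\mathbb E\big[|f_k(X)|\,|X|^k(1+|X|)^{qr}\big]\le Ct^2\rho^{w_k}.$$
For $|t|\le t_0$, where $t_0\le1$ is a small constant, this is at most half the right-hand side of (5). Taking the imaginary part if $s=1$, and the real part together with $\mathbb Ef_k(X)=0$ if $s=2$, we obtain
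$$\big|\mathbb Ef_k(X)e^{itY}\big|\ge ct^2\rho^{w_k}\ge ct^2\rho^{2p}\ge ct^2(S_l^T)^p.$$
Finally, (2) with $\mathcal B=\{\{l\}\}$ yields
$$\mathrm{HSIC}(X_l,Y)\ge c\,(S_l^T)^{2p}\int_{|t|\le t_0}t^4\Lambda(dt).$$
The integral is positive because $\Lambda$ has full support. ∎

### A.3 Proof of Proposition 1

Fix $A$, and let $\bar Y=\mathbb E(Y|\mathbf X_{-A})$ and $T=\mathbb E(Y-\bar Y)^2=S_A^T\,\mathrm{Var}\,Y$. For $B\ne\emptyset$, the component $\eta_B$ belongs to $V^{\otimes B}$, and it vanishes if $|B|>q$. Set
$$f_B=J^{\otimes B}\eta_B,\qquad f=\sum_{B\cap A\ne\emptyset}f_B(\mathbf X_B).$$
Then $\sum_{B\cap A\ne\emptyset}\|f_B\|^2\le\max(1,\|J\|)^{2q}\,T$. Moreover $\mathbb E(f|\mathbf X_{-A})=0$, and $\mathbb EfY=T$ by Lemma 2. Using $|R_1'(y)|\le t^2y^2/2$, (2) and Lemma 3,
$$|\mathbb EfR_1(Y)|=\big|\mathbb Ef\,\big(R_1(Y)-R_1(\bar Y)\big)\big|\le t^2\|f\|_2\,\|Y-\bar Y\|_6\,\|Y\|_6^2\le Ct^2T.$$
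Hence $|\mathbb Ef\sin tY|\ge|t|T/2$ whenever $|t|$ is below a small constant, and (2) gives
$$\sum_{B\cap A\ne\emptyset}\mathrm{HSIC}_B\ge cT.$$
Taking $A=\{1,\dots,d\}$ and using Lemma 1 proves (a).

In the other direction, (3) gives
$$\sum_{B\cap A\ne\emptyset}\mathrm{MMD}_B^2=\int\mathbb E\,\mathrm{Var}(e^{itY}|\mathbf X_{-A})\Lambda(dt)\le\int\mathbb E|e^{itY}-e^{it\bar Y}|^2\Lambda(dt)\le T\int t^2\Lambda(dt).$$
Together with (a) and $\mathrm{HSIC}_B\le\mathrm{MMD}_B^2$, these two bounds prove (b). ∎

### A.4 Proof of Theorem 2

For every $m$, the Butterworth model has variance $1+\mu_{2p}\varepsilon^{2p}$. By (1), the total index of $X_1$ is
$$\tau(\varepsilon)=\frac{\mathrm{Var}\,\alpha(X_1)+\mathrm{Var}\,\beta(X_1)}{\mathbb E\alpha(X_1)^2+\mathbb E\beta(X_1)^2}\sim\frac{\varepsilon^2}{s_p^2}\qquad(\varepsilon\to0).\tag{6}$$
By continuity, every sufficiently small $\tau$ equals $\tau(\varepsilon)$ for some $\varepsilon\le2\sqrt\tau$.

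Let $u=(\varepsilon x)^{2p}$ and $z=t^2/(2\sigma^2)$. By the central limit theorem, $\mathbb E(e^{itY/\sigma}|X_1=x)\to e^{-z(1+u)}$ as $m\to\infty$. For Gaussian inputs there is equality already when $m=1$. Since $|e^{-z(1+u)}-e^{-z}|\le uze^{-z}\le u/e$, formula (3) and bounded convergence give
$$\lim_{m\to\infty}\mathrm{MMD}^2_{\{1\}}\le e^{-2}\mu_{4p}\varepsilon^{4p}.$$
Thus $\mathrm{HSIC}_{\{1\}}\le\mathrm{MMD}^2_{\{1\}}\le C\tau^{2p}$ for $m$ large enough, and for $m=1$ in the Gaussian case. Proposition 1(a) bounds both normalizing constants from below.

For $u\ge0$ we have
$$\mathrm{KL}\big(\mathcal N(0,1+u)\,\|\,\mathcal N(0,1)\big)=\tfrac12\big(u-\log(1+u)\big)\le u^2/4.\tag{7}$$
In the Gaussian case, the mutual information is at most $\mathbb E\,\mathrm{KL}(\mathrm P_{Y|X_1}\|\mathcal N(0,1))\le\mu_{4p}\varepsilon^{4p}/4$. ∎

### A.5 Proof of Theorem 3

The following lemma is a case of Bernstein's majorant inequality, with its classical proof (see Rahman and Schmeisser, 2002).

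**Lemma 5.** *Let $\gamma(x)=\sum_{j=0}^pa_jx^j$ satisfy $\mathbb E[\gamma(x)^2]\le L(1+(\varepsilon x)^{2p})$ for all real $x$, where $L,\varepsilon>0$. Then $\|a_j\|_2\le\sqrt L\,|h_j|\,\varepsilon^j$ for all $j$.*

*Proof.* By scaling, take $L=\varepsilon=1$. Let $\|Z\|_2=1$ and $P(x)=\mathbb E[Z\gamma(x)]$. The rational function $P/H$ has no pole in the closed lower half-plane or at infinity, and has modulus at most one on $\mathbb R$. By the maximum principle, the same bound holds on that half-plane and at infinity.

So, for complex $|\zeta|<1$, the polynomial $H-\zeta P$ has degree $p$ and all its zeros in the open upper half-plane. By the Gauss–Lucas theorem, its derivatives of order $j\le p$ do not vanish at $0$. Thus $h_j\ne\zeta\,\mathbb E[Za_j]$ for all $|\zeta|<1$, which means that $|\mathbb E[Za_j]|\le|h_j|$. Taking the supremum over $Z$ concludes. ∎

Consider a model $Y=\gamma(X_l)$ as in the definition of $\delta_p(\tau)$, with $\tau>0$, and let $v^2=\mathrm{Var}\,\mathbb E(Y^2|X_l)$. The polynomial $\mathbb E[\gamma(x)^2]$ is nonconstant, so $v>0$. Expanding it in the basis $(\pi_k)$ gives, for all real $x$,
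$$\mathbb E[\gamma(x)^2]\le1+vN(x),\qquad N(x)=\Big(\sum_{k=1}^{2p}\pi_k(x)^2\Big)^{1/2}.$$
Whenever Lemma 5 applies with parameters $L,\varepsilon$, we get
$$\sqrt{S_l^T}\le\|Y-a_0\|_2\le\sqrt L\sum_{j=1}^p|h_j|\,\varepsilon^j\sqrt{\mu_{2j}}.\tag{8}$$

*Part (a).* Fix $\lambda>\ell_{2p}$. Since $N(x)\sim\ell_{2p}x^{2p}$ at infinity, we have $N(x)\le C_\lambda+\lambda x^{2p}$ for some $C_\lambda>0$. Apply (8) with $L=1+C_\lambda v$ and $\varepsilon^{2p}=\lambda v$. As $v\to0$, uniformly over the models,
$$S_l^T\le(1+o(1))\,(\lambda v)^{1/p}/s_p^2.$$
Letting $\lambda\downarrow\ell_{2p}$ gives $\liminf_{\tau\to0}\delta_p(\tau)/\tau^{2p}\ge s_p^{4p}/\ell_{2p}^2$.

Conversely, for small $v>0$ the polynomial $1+v\pi_{2p}$ is positive on $\mathbb R$. Write it as $|P_v|^2$, where $P_v$ has degree $p$, its zeros lie in the upper half-plane, and $P_v(0)>0$. Put $\varepsilon^{2p}=\ell_{2p}v$. As $v\to0$, the coefficients of $1+v\pi_{2p}(u/\varepsilon)$ converge to those of $1+u^{2p}$. By continuity of the roots, the coefficients of $P_v(u/\varepsilon)$ converge to those of $H(u)$. The model
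$$Y=\mathrm{Re}\,P_v(X_1)\,X_2+\mathrm{Im}\,P_v(X_1)\,X_3$$
is centered, has variance one, and satisfies
$$\mathrm{Var}\,\mathbb E(Y^2|X_1)=v^2,\qquad S_1^T=\mathbb E|P_v(X_1)-\mathbb EP_v(X_1)|^2\sim(\ell_{2p}v)^{1/p}/s_p^2.$$
This gives the matching upper limit.

*Part (b).* Here $\mu$ is uniform on $[-\sqrt3,\sqrt3]$. The Legendre polynomial of degree $k$ is bounded by $\max(1,2|z|)^k$ at every real $z$, so
$$N(x)\le(2p+1)\max\big(1,2|x|/\sqrt3\big)^{2p}\le4^p(1+x^{2p}).$$
Put $\varepsilon=2v^{1/(2p)}$. If $\varepsilon\le1$, then (8) applies with $L=2$, and (1) gives
$$\sqrt\tau\le\sqrt2\,\big(e^{\sqrt3\,p\varepsilon}-1\big).$$
Whether or not $\varepsilon\le1$, we conclude that $\varepsilon\ge2c_\tau/p$ for some $c_\tau>0$. This is the lower bound.

For the upper bound, take the Butterworth model with $m=1$ and $\varepsilon=\pi s_p/\sqrt3$, divided by its standard deviation, which is at least one. Then
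$$\mathrm{Var}\,\mathbb E(Y^2|X_1)\le(\pi s_p)^{4p}\le(\pi^2/2p)^{4p}.$$
For $|z|\le1/2$ we have $\log H(z)=iz/s_p+O(p|z|^2)$. Hence $H(\varepsilon x)\to e^{i\pi x/\sqrt3}$ uniformly on the support of $\mu$ as $p\to\infty$. This limit has mean zero and modulus one, so $S_1^T\to1$. ∎

### A.6 Proof of Proposition 2

In this proof the constants depend only on $p$. Let $\delta^2\le2$ denote the left-hand side of the inequality.

Let $U_{p+1}$ be the Chebyshev polynomial of the second kind, rescaled to the support of $\mu$, and let $g=\mathrm{sgn}\,U_{p+1}$. It is a classical fact of $L^1$ approximation that $g$ is orthogonal, under the uniform law, to every polynomial of degree at most $p$ (DeVore and Lorentz, 1993, Chapter 3).

Let $\tilde Y$ be obtained by Lagrange interpolation of $\eta$, in the variable $x_l$, at the $p+1$ zeros of $U_{p+1}$. It is a polynomial of degree at most $p$ in $X_l$, with coefficients bounded by $C$. The interpolation error formula and the sign condition show that $(Y-\tilde Y)g(X_l)\ge0$. Therefore
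$$\mathbb E|Y-\tilde Y|=\mathbb E(Y-\tilde Y)g(X_l)=\mathbb E\,Yg(X_l)\le\delta.$$
As both outputs are bounded, $\mathbb E|Y^2-\tilde Y^2|$ and $\mathbb E(Y-\tilde Y)^2$ are at most $C\delta$.

The polynomial $\mathbb E(\tilde Y^2|X_l)$ is thus within $C\delta$ of a constant in $L^1(\mu)$. By equivalence of norms, its coefficients of positive degree are at most $C\delta$ in modulus. Lemma 4, applied to $\tilde Y$ with $q=p$, gives $\rho^{2p}\le C\delta$. Consequently
$$\mathbb E\,\mathrm{Var}(Y|\mathbf X_{-l})\le2\,\mathbb E\,\mathrm{Var}(\tilde Y|\mathbf X_{-l})+C\delta\le C\rho^2+C\delta\le C\delta^{1/p}.$$

For small $\varepsilon$, the Butterworth models with $m=1$, divided by a fixed constant, satisfy the hypotheses. Their left-hand side has order $\varepsilon^{4p}$ and their total effect has order $\varepsilon^2$, so the exponent is optimal. ∎

### A.7 Proof of Theorem 4

*Part (a).* By Lemma 3, the kurtosis of $Y$ is at most $C$. By Chebyshev's inequality, once $n\ge C$ the estimated bandwidth satisfies Assumption 2 with probability at least $7/8$. We condition on such a bandwidth.

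For each $l$, the vectors $\xi_i=k_0(x_l^{(i)},\cdot)\otimes k_{\mathcal Y}(y^{(i)},\cdot)$ are i.i.d. with norm at most one. Their average $\bar\xi$ satisfies
$$\|\bar\xi\|^2=\mathrm{HSIC}_b(X_l,Y),\qquad\|\mathbb E\bar\xi\|^2=\mathrm{HSIC}(X_l,Y).$$
The variable $\|\bar\xi-\mathbb E\bar\xi\|$ has mean at most $n^{-1/2}$, and changes by at most $2/n$ when one run is changed. By McDiarmid's inequality, it exceeds $\Delta$ with probability at most $1/(8d)$.

With probability at least $7/8$, the rule therefore selects every input with $\mathrm{HSIC}(X_l,Y)>4\Delta^2$ and no input with $\mathrm{HSIC}(X_l,Y)=0$. Inactive inputs are of the second kind. By Theorem 1, inputs with $S_l^T\ge\tau$ are of the first kind when $n\ge C\tau^{-2p}\log d$.

*Part (b).* We use the fact that a dense linear form with random coefficients looks like noise in a small sample. This device is familiar in high-dimensional regression; see for instance Ingster et al. (2010).

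**The models.** Let $m=\lfloor d/3\rfloor\ge128$, $\mathbf W=(X_{m+1},\dots,X_{2m})$ and $\mathbf W'=(X_{2m+1},\dots,X_{3m})$. Take $\alpha,\beta$ from Definition 2 with $\varepsilon=2\sqrt\tau$, so that $\tau(\varepsilon)\ge3\tau$ for $\tau\le\tau_0$, by (6). For $l\le m$, consider the model
$$Y=\alpha(X_l)\langle\mathbf u,\mathbf W\rangle+\beta(X_l)\langle\mathbf u',\mathbf W'\rangle,$$
where $\mathbf u,\mathbf u'$ are independent $\mathcal N(0,I_m/m)$ vectors, drawn once for all runs. It belongs to $\mathcal M_d(p,q)$ almost surely, and the inputs in $\{1,\dots,m\}\setminus\{l\}$ are inactive.

By Chebyshev's inequality, $|\mathbf u|^2$ and $|\mathbf u'|^2$ both lie in $[1/2,3/2]$ with probability at least $1-16/m\ge7/8$. In that case
$$S_l^T=\frac{|\mathbf u|^2\,\mathrm{Var}\,\alpha(X_l)+|\mathbf u'|^2\,\mathrm{Var}\,\beta(X_l)}{|\mathbf u|^2\,\mathbb E\alpha(X_l)^2+|\mathbf u'|^2\,\mathbb E\beta(X_l)^2}\ge\frac{\tau(\varepsilon)}3\ge\tau.$$
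Let $\mathrm P_l$ be the law of $n$ runs, averaged over $\mathbf u,\mathbf u'$. If a procedure succeeds with probability $3/4$ on every model, even in the relaxed sense, then
$$\mathrm P_l(E_l)\ge\tfrac58,\qquad E_l=\big\{l\in\hat A,\ |\hat A\cap\{1,\dots,m\}|\le1+\sqrt d\,\big\}.\tag{9}$$

**Comparison with independent noise.** Let $\mathrm Q_l$ be the law of $n$ independent pairs with $\mathbf X\sim\mu^{\otimes d}$ and $Y|\mathbf X\sim\mathcal N(0,1+(\varepsilon X_l)^{2p})$. Write $\alpha_i=\alpha(x_l^{(i)})$ and $\beta_i=\beta(x_l^{(i)})$.

Given the inputs, the output vector is centered Gaussian under both laws. Its covariance is $D=\mathrm{diag}(\alpha_i^2+\beta_i^2)$ under $\mathrm Q_l$. Under $\mathrm P_l$ it is
$$\Sigma_{ij}=\alpha_i\alpha_jG_{ij}+\beta_i\beta_jG'_{ij},\qquad G_{ij}=\frac{\langle\mathbf w^{(i)},\mathbf w^{(j)}\rangle}m,$$
with $G'$ defined in the same way from $\mathbf W'$.

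Put $\Gamma=D^{-1/2}\Sigma D^{-1/2}-I$. The matrices $G-I$ and $G'-I$ are independent of each other and of the $x_l^{(i)}$. Their entries are centered, with variance at most $\mu_4/m$. Hence
$$\mathbb E\Gamma_{ij}^2\le\frac{\mu_4}m\,\mathbb E\,\frac{\alpha_i^2\alpha_j^2+\beta_i^2\beta_j^2}{D_{ii}D_{jj}}\le\frac{\mu_4}m.$$
If the Frobenius norm satisfies $\|\Gamma\|_F\le1/2$, then, in terms of the eigenvalues $\lambda_i$ of $\Gamma$,
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,D)\big)=\tfrac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\le\tfrac12\|\Gamma\|_F^2.$$
By Pinsker's inequality, the total variation distance between these two Gaussian laws is then at most $2\|\Gamma\|_F$. The same bound is trivial when $\|\Gamma\|_F>1/2$. Averaging over the inputs gives
$$\mathrm{TV}(\mathrm P_l,\mathrm Q_l)\le2n\sqrt{\mu_4/m}.$$

**End of the proof.** If $2n\sqrt{\mu_4/m}>1/8$, then $n\ge c\sqrt d$ and we are done. Otherwise (9) gives $\mathrm Q_l(E_l)\ge1/2$ for all $l\le m$.

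Let $\mathrm Q_0$ be the law under which the outputs are i.i.d. standard Gaussian and independent of the inputs. At most $1+\sqrt d$ of the events $E_l$ occur together, so some $l$ satisfies $\mathrm Q_0(E_l)\le(1+\sqrt d)/m$. For this $l$, inequality (7) and the data processing inequality applied to $E_l$ give
$$\frac{n\,\mu_{4p}\,\varepsilon^{4p}}4\ge\mathrm{KL}(\mathrm Q_l\|\mathrm Q_0)\ge\frac12\log\frac m{1+\sqrt d}-\log2\ge c\log d$$
when $d\ge d_0$. Since $\varepsilon=2\sqrt\tau$, this proves (b).

Finally, if $d\ge\tau^{-(4p+1)}$, then $\tau^{-2p}\log d\le d^{2p/(4p+1)}\log d\le C\sqrt d$. We also have $d\ge d_0$ after decreasing $\tau_0$ if necessary. The last assertion follows from (a) and (b). ∎

## References

Andoni, A., Panigrahy, R., Valiant, G. and Zhang, L. (2014). Learning sparse polynomial functions. *Proceedings of SODA*.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1.

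Butterworth, S. (1930). On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer* 7.

Chen, S. and Meka, R. (2020). Learning polynomials of few relevant dimensions. arXiv:2004.13748.

Cribeiro-Ramallo, J., Kalinke, F. and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.

Da Veiga, S. (2015). Global sensitivity analysis with dependence measures. *Journal of Statistical Computation and Simulation* 85.

Da Veiga, S. (2021). Kernel-based ANOVA decomposition and Shapley effects – Application to global sensitivity analysis. arXiv:2101.05487.

De Lozzo, M. and Marrel, A. (2016). New improvements in the use of dependence measures for sensitivity analysis and screening. *Journal of Statistical Computation and Simulation* 86.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B* 70.

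Fan, Y., Kong, Y., Li, D. and Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* 4.

Kagan, A. M., Linnik, Y. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* 107.

Malicet, D., Nourdin, I., Peccati, G. and Poly, G. (2015). Squared chaotic random variables: new moment inequalities with applications. arXiv:1503.02154.

Rahman, Q. I. and Schmeisser, G. (2002). *Analytic Theory of Polynomials*. Oxford University Press.

Sobol', I. M. (1993). Sensitivity estimates for nonlinear mathematical models. *Mathematical Modelling and Computational Experiments* 1.

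Sriperumbudur, B. K., Gretton, A., Fukumizu, K., Schölkopf, B. and Lanckriet, G. (2010). Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research* 11.

Xu, M., Chen, M. and Lafferty, J. (2016). Faithful variable screening for high-dimensional convex regression. *Annals of Statistics* 44.
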